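# Approximation Limits of Bi-Objective Mean–Variance Formulations for Monotone Chance-Constrained Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto optimization handles a chance constraint by turning it into an additional objective. Neumann and Neumann analyzed two such objectives for monotone submodular functions, and proved guarantees for settings where the safety margin of the constraint is negligible. We investigate what other objectives can achieve when the margin matters. We consider the mean–variance feasibility test given by Chebyshev's inequality or by normally distributed weights, with elements that are small compared to the budget.

We show that for every second objective that is a non-decreasing function of mean and variance, GSEMO started from the empty set needs time $e^{\Omega(n^{1/4})}$ to obtain a $0.564$-approximation on some instance. All elements of this instance have the same variance. With mean and variance as separate objectives, GSEMO obtains a $(1-1/e-o(1))$-approximation on it in expected polynomial time.

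A linear second objective guarantees the ratio $1-e^{-3/4}-o(1)\approx0.528$, in expected time that depends on the population size and the weights. This ratio is optimal among non-decreasing objectives with convex sublevel sets. If a guarantee has to hold from every population containing the empty set, as this one does, then no non-decreasing objective reaches $0.535$.

## 1 Introduction

Evolutionary algorithms are often applied to a constrained problem through a multi-objective model in which one objective measures how much of the constraint a solution uses. For a deterministic budget, the cost is the obvious choice for this objective. For a chance constraint there are many candidates, since both the mean and the variance of the weight decide feasibility. This raises the question of whether the right candidate recovers the best possible approximation guarantee.

### 1.1 Related Work

#### 1.1.1 Chance-Constrained Optimization

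Xie et al. (2019) used tail bounds on the violation probability as an objective for the knapsack problem. Neumann and Witt (2023) studied a 3-objective model that keeps mean and variance separate. They obtained better runtime upper bounds and experimental advantages over a bi-objective model.

Reducing a mean–standard deviation problem to linear combinations of mean and variance is a classical idea (Ishii et al., 1981). Cohen et al. (2019) used the sum of normalized mean and variance, and the resulting constant $3/4$, for chance-constrained bin packing.

#### 1.1.2 Submodular Optimization Problems

Under a cardinality constraint, GSEMO obtains a $(1-1/e)$-approximation for monotone submodular functions (Friedrich and Neumann, 2015). This is optimal with polynomially many value queries (Nemhauser and Wolsey, 1978). Qian et al. (2017) extended the analysis to general costs. Greedy algorithms for chance constraints were analyzed by Doerr et al. (2020) and Yan et al. (2023).

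The closest work is that of Neumann and Neumann (2020). They proved the ratio $(1-o(1))(1-1/e)$ for identically distributed weights. For weights of equal dispersion, they proved $(1/2-o(1))(1-1/e)$ with the expected weight as second objective. Their assumptions make the safety margin a vanishing fraction of the budget. They also showed that the tail-bound objective can fail on non-monotone functions, because one attractive solution dominates the intermediate solutions leading to the optimum. Our constructions build on this blocking effect. Yan et al. (2024) later improved the runtime bounds using sliding window selection.

We are not aware of an earlier lower bound for this problem that applies to a whole class of second objectives.

### 1.2 Our Contribution

We allow the safety margin to be a constant fraction of the budget. This already occurs in the experiments of Neumann and Neumann (2020): for budget $500$, $\alpha=0.1$ and dispersion $50$, the Chebyshev margin of five elements is about $194$.

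We assume small elements and a mean–variance feasibility test. A second objective is *admissible* if it is a non-decreasing function of the mean and variance of a solution, chosen without knowledge of the submodular function or the individual expected weights.

Our main result (Theorem 2) is that no admissible objective lets GSEMO, started from the empty set, guarantee the ratio $0.564$ in polynomial time. Three objectives give $1-1/e-o(1)\approx0.632$ in polynomial time on the same instances. The table summarizes our results.

| Formulation | Initial population | Ratio obtained | Ratio needing time $e^{\Omega(n^{1/4})}$ |
|---|---|---|---|
| Chebyshev tail bound | $\{\emptyset\}$ | | any constant $\epsilon>0$ |
| Expected weight | $\{\emptyset\}$ | | $1/3+\epsilon$ |
| Best admissible objective with convex sublevel sets | $\{\emptyset\}$ | $1-e^{-3/4}-o(1)$ | $1-e^{-3/4}+\epsilon$ |
| Best admissible objective | $\{\emptyset\}$ | $1-e^{-3/4}-o(1)$ | $0.564$ |
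| Best admissible objective | worst one containing $\emptyset$ | $1-e^{-3/4}-o(1)$ | $0.535$ |
| Three objectives | any containing $\emptyset$ | $1-1/e-o(1)$ | |

The positive entries combine the known techniques above, and their runtime bound is pseudo-polynomial and depends on the population size. The lower bounds are the contribution of this paper. They hold for elements of equal variance and with populations of polynomial size.

The paper is organized as follows. Section 2 introduces the setting and Section 3 proves the guarantees. Section 4 defines the hard instances. Sections 5 and 6 prove the lower bounds for the two types of initialization, and Section 7 concludes.

## 2 Preliminaries

Let $f\colon2^V\to\mathbb R_{\ge0}$ be monotone and submodular, with $|V|=n$. The elements have independent random weights with means $a(v)>0$. We write $E_W(X)$ and $\mathrm{Var}_W(X)$ for the mean and variance of the total weight $W(X)$, and $a_{\min}=\min_v a(v)$.

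### 2.1 Chance Constraint Evaluation

We call $X$ *feasible* if

$$E_W(X)+K\sqrt{\mathrm{Var}_W(X)}\le C. \tag{1}$$

Let $0<\alpha<1/2$. For normal weights, (1) is equivalent to $\Pr[W(X)>C]\le\alpha$ when $K$ is the $(1-\alpha)$-quantile of the standard normal distribution. For $K=\sqrt{(1-\alpha)/\alpha}$, it is the test given by the one-sided Chebyshev inequality. As in Section 4.2.2 of Neumann and Neumann (2020), the test has no exception for sets of violation probability zero. $OPT$ denotes a best set satisfying (1).

The *position* of $X$ is

$$p(X)=\left(\frac{E_W(X)}{C},\ \frac{K^2\,\mathrm{Var}_W(X)}{C^2}\right).$$

Positions are additive over elements, and we compare them coordinatewise. With $\nu(x,y)=x+\sqrt y$, the feasible positions are $R=\{p\ge0:\nu(p)\le1\}$. The elements are *small* if both coordinates of every $p(\{v\})$ are at most $\omega=o(1)$.

### 2.2 Multi-Objective Formulations

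Let $g_2(X)=f(X)$ if $X$ is feasible and $g_2(X)=-1$ otherwise. An *admissible* objective is a function $h\colon\mathbb R_{\ge0}^2\to\mathbb R$ that is non-decreasing in both coordinates. It may be discontinuous, and it may depend on $n$, $C$, $\alpha$ and the common variance of the elements.

The bi-objective formulation minimizes $h(p(X))$ and maximizes $g_2(X)$. The 3-objective formulation minimizes both coordinates of $p(X)$ and maximizes $g_2(X)$.

The expected weight corresponds to $h=x$. The Chebyshev tail bound is an increasing function of $\sqrt y/(1-x)$ for $x<1$, and is extended by larger values for $x\ge1$.

### 2.3 Global SEMO

In each iteration, GSEMO selects a member of its population uniformly at random and flips each of its $n$ bits with probability $1/n$. The offspring is rejected if a member strongly dominates it. Otherwise it is added, and the members it weakly dominates are removed. Time is the number of iterations, and $P_{\max}$ is the largest population size during the run.

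The algorithm is initialized with the non-dominated members of a given collection of sets that contains $\emptyset$. Every set that was given or generated remains weakly dominated by some member. In particular, infeasible offspring are always rejected.

## 3 Approximation Guarantees

We first state the standard greedy argument (Qian et al., 2017) in the form we need.

**Lemma 1.** *Let $w$ be a linear cost with $a_{\min}/C\le w(v)\le\omega'$ for all $v$. Let $0<B\le1$ and $B'\ge w(OPT)$, $B'>0$. Suppose that all sets of cost at most $B$ are feasible, and that $w(Y)\le w(X)$ whenever $Y$ weakly dominates $X$. Then GSEMO obtains a $(1-e^{-(B-\omega')/B'})$-approximation in expected time $O(P_{\max}nC/a_{\min})$.*

*Proof.* Let $\beta\in[0,B]$ be maximal such that some member $Z$ has $w(Z)\le\beta$ and $f(Z)\ge(1-e^{-\beta/B'})f(OPT)$. This value exists and never decreases.

Suppose that $\beta\le B-\omega'$ and $f(Z)<f(OPT)$. By monotonicity and submodularity, some $v\in OPT\setminus Z$ has marginal gain at least $\frac{w(v)}{B'}(f(OPT)-f(Z))$. The set $Z\cup\{v\}$ is feasible and raises $\beta$ by at least $w(v)$. It is generated with probability at least $1/(enP_{\max})$, and $O(C/a_{\min})$ such steps suffice. ∎

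**Theorem 1.** *Assume small elements and an initial population containing $\emptyset$. In expected time $O(P_{\max}nC/a_{\min})$, GSEMO obtains*

*(a) a $(1-e^{-3/4}-o(1))$-approximation with $h=x+y$;*

*(b) a $(1-1/e-o(1))$-approximation with three objectives.*

*Proof.* (a) Since $\sqrt y\le y+1/4$, all positions with $x+y\le3/4$ are feasible. Every feasible position has $x+y\le1$. Apply Lemma 1 with $w=x+y$, $B=3/4$ and $B'=1$.

(b) Let $p(OPT)=(x^*,y^*)$ and $s=\max\{\sqrt{y^*},\sqrt\omega\}$. Put $w=x+y/(2s)$ and $B=1-s/2$. Since $\sqrt y\le y/(2s)+s/2$, cost at most $B$ implies feasibility. We have $w(OPT)\le B$ if $s=\sqrt{y^*}$, and $w(OPT)\le1$ otherwise. Apply Lemma 1 with $B'=B+\sqrt\omega/2$ and $\omega'=\omega+\sqrt\omega/2$. ∎

## 4 A Family of Hard Instances

Fix a small constant $\eta>0$, and put $c=\eta^4/4$ and $\kappa=\lfloor n^{1/4}\rfloor$. Throughout, $n$ is sufficiently large and no constant depends on $h$.

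### 4.1 Coordinates

We want to reason with the directions $e_1=(1,0)$ and $e_2=(0,1)$ although all elements have positive mean and variance. We therefore represent the position $Mz$ by the *point* $z$, where

$$M(x,y)=(1-\eta)(x,y)+\eta^4(x+y)(1,1).$$

Let $Q=\{z\ge0:Mz\in R\}$ be the set of feasible points, and let $H=h\circ M$. The function $H$ is non-decreasing. The set $Q$ is compact and downward closed, and its complement in the quadrant is convex. Moreover,

$$R\subseteq Q\subseteq\{\nu\le1+2\eta\}. \tag{2}$$

The first inclusion holds since $\nu(Mz)\le\sqrt{1-\eta}+\eta^2+\eta^4\le1$ for $z\in R$. The second follows from $Mz\ge(1-\eta)z$. We also have

$$Mq\ge cMe_i\quad\text{for } i=1,2 \text{ and all } q\ge0 \text{ with } q_x+q_y\ge1/4. \tag{3}$$

Let $Z$ be a non-empty compact subset of the quadrant. We call $q\in Z$ *minimal in $Z$* if $H(sq)\le H(z)$ for all $z\in Z$ and $0\le s<1$. Such a point exists: take the limit $q$ of a convergent sequence $z_i\in Z$ with $H(z_i)\to\inf_ZH$, and note that $sq\le z_i$ for large $i$.

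### 4.2 The Instances

An instance is given by a direction $o\in\{e_1,e_2\}$, a bounded number of points $q_1,\dots,q_J\in Q$ with coordinate sum at least $1/4$, and values $u_1,\dots,u_J\in(0,1)$. Put $k=\kappa(Mo)_y$ and $m_j=\kappa(Mq_j)_y$. These numbers are $\Theta(\kappa)$.

- There are $N=\Theta(\kappa)$ *target elements* of position $Mo/k$. A subset $O$ of $\lfloor k\rfloor$ of them is distinguished.
- The other elements are split evenly into $J$ classes of *decoys*. Those of class $j$ have position $Mq_j/m_j$.

Every element has a position of the form $(\Theta(1/\kappa),1/\kappa)$. So the elements are small and have the same variance, and such positions can be realized for all $C$ and $\alpha$. With the Chebyshev test and a suitable $\alpha=\Theta(1/\kappa)$, they are realized by uniform weights with a common dispersion $\delta\le a_{\min}$.

A set with $t_jm_j$ decoys of class $j$ and $\lambda k$ target elements has *state* $(t,\lambda)$ and point $\sum_jt_jq_j+\lambda o$. Let $B_j$ be independent Bernoulli variables with means $\min\{t_j,1\}$, and define

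$$G(t)=\mathbb E\big[\max_j u_jB_j\big],\qquad F(t,\lambda)=1-(1-G(t))e^{-\lambda}.$$

The function $F$ is non-decreasing and $1$-Lipschitz in the $\ell_1$-norm.

Let $\chi(s)=e^{-s}$ for $s\le\eta$ and $\chi(s)=e^{-\eta}(1+\eta-s)$ for $\eta\le s\le1$. For a set $X$ with $s=|X\cap O|/k$, define

$$f(X)=1-(1-G(t))\,e^{-(\lambda-s)}\chi(s).$$

Thus $f=F$ unless $X$ contains more than $\eta k$ elements of $O$.

**Lemma 2.** *The function $f$ is monotone and submodular, and $f(OPT)\ge1-2\eta$. Let $\gamma>0$ be constant, let $N/\kappa$ be a sufficiently large constant, and suppose that the initial population contains no target elements. With probability $1-e^{-\Omega(\kappa)}$, during the first $e^{\Omega(\kappa)}$ iterations the run on $f$ coincides with the run on $F$, and no mutation changes the state by more than $\gamma$ in the $\ell_1$-norm.*

*Proof.* We have $1-G(t)=\int_0^1\prod_{j:u_j>r}(1-\min\{t_j,1\})\,dr$. Hence $1-f$ is an average of products of non-negative, non-increasing, convex functions of the numbers of elements chosen from disjoint classes. Adding an element decreases such a product by an amount that is non-negative and non-increasing in the set. So $f$ is monotone and submodular. The set $O$ is feasible by (2), and $f(O)\ge1-\eta-1/k$.

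Now choose $O$ uniformly at random. The run on $F$ is independent of $O$, and a feasible set has at most $\kappa$ elements. A given feasible offspring therefore contains more than $\eta k$ elements of $O$ with probability at most $2^\kappa(k/N)^{\eta k}\le2^{-\kappa}$. The runs coincide until this happens. By symmetry among the target elements, the probability that they separate is the same for each fixed $O$.

Changing the state by more than $\gamma$ requires $r=\Omega(\kappa)$ simultaneous flips, which has probability at most $1/r!$. A union bound over the iterations completes the proof. ∎

Hiding the optimum in this way is the technique of Nemhauser and Wolsey (1978). By Lemma 2, it suffices to bound the $F$-values of feasible offspring in the run on $F$, assuming steps of size at most $\gamma$.

## 5 Lower Bounds When Starting from the Empty Set

### 5.1 A Single Decoy

We use one class of decoys, which GSEMO completes before it has collected many target elements. The completed decoy then dominates the intermediate solutions on the direct way to the optimum. The algorithm could still exchange decoys for target elements at nearly constant value, but this exchange leads through the infeasible region.

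For $q\in Q$, a direction $o$ and $0<b<1$, define

$$\lambda_b(t)=\ln\big(e^b-t(e^b-1)\big),\qquad z(t)=tq+\lambda_b(t)\,o\qquad(0\le t\le1).$$

This exchange curve joins $z(0)=bo$ to $z(1)=q$. By concavity, $\lambda_b(t)\ge(1-t)b$.

**Lemma 3.** *Let $q\in Q$ have coordinate sum at least $1/4$, let $0<t_0<1$, and let $d=\max\{\lambda:q+\lambda o\in Q\}$. Suppose that*

*(i) $\nu(z(t_0))\ge1+3\eta$;*

*(ii) $H(z(t))\ge H(sq)$ for all $0\le s<1$ and all $t\le t_0$ with $z(t)\in Q$.*

*Then there is an instance on which, with probability $1-e^{-\Omega(\kappa)}$, GSEMO started from $\emptyset$ does not exceed the ratio $1-e^{-(b+d)}+O(\eta)$ within $e^{\Omega(\kappa)}$ iterations.*

*Proof.* Let $u_0=1-e^{-b}$. Take $J=1$, $q_1=q$ and $u_1=u_0+\eta$. Let $F_0$ be $F$ with $u_0$ in place of $u_1$. Then

$$F_0(t,\lambda_b(t))=u_0\qquad\text{and}\qquad F\le F_0+\eta e^{-\lambda}.$$

Put $\lambda_0=\lambda_b(t_0)>0$ and $u'=u_0+\eta e^{-\lambda_0}<u_1$. Let $\tau$ be the inverse of $\lambda_b$, extended by $\tau(\lambda)=0$ for $\lambda>b$. By (i) and (2), we can choose $0<\gamma\le\lambda_0$, depending only on $\eta$, $b$ and $t_0$, such that

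$$u'+2\gamma<u_1\qquad\text{and}\qquad z(\tau(\lambda))\notin Q\ \text{ for }\lambda_0\le\lambda\le\lambda_0+\gamma.$$

Call a state *safe* if $\lambda\le\lambda_0$ or $F\le u'$.

*The decoy is found.* Consider a first phase of $\Theta(\kappa^3)$ iterations. The expected number of flipped target bits in this phase is $O(\kappa^3N/n)=O(1)$. So with probability $1-e^{-\Omega(\kappa)}$, all sets generated in it have $\lambda\le c\gamma/2$ and are safe.

Let $Z$ be a member of largest value among those with $h$-value at most $H((1-\gamma/4)q)$. Its value never decreases. If this value is below $u_1-\gamma$, then $Z$ has $t<1-\gamma$. By (3), adding one decoy then gives a position at most $M((1-\gamma/4)q)$, and it increases the value by $\Omega(1/\kappa)$.

There are $O(\kappa^2)$ feasible states, so $Z$ is selected with probability $\Omega(\kappa^{-2})$. Almost all bits are decoys, so a mutation adds exactly one decoy with constant probability. By a Chernoff bound, with probability $1-e^{-\Omega(\kappa)}$ the value of $Z$ is at least $u_1-\gamma$ from the end of the phase on.

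*All members stay safe.* Consider a later feasible offspring $(t,\lambda)$ that is not safe, and whose parent is safe. We have $\lambda>\lambda_0$ and $F>u'$, so $F_0>u_0$. Its point is therefore at least $z(\tau(\lambda))$, where $\tau(\lambda)\le t_0$. Feasibility gives $z(\tau(\lambda))\in Q$, and hence $\lambda>\lambda_0+\gamma$.

The parent thus has $\lambda>\lambda_0$, so its value is at most $u'$. The offspring has value at most $u'+\gamma<u_1-\gamma$. By (ii), its $h$-value is at least that of $Z$. So it is rejected.

*Safe feasible states have small value.* It remains to show $F_0\le1-e^{-(b+d)}$ for feasible states with $\lambda\le\lambda_0$. We may assume $t\le1$. If $t\le t_0$, then $F_0\le u_0$.

For $t\ge t_0$, let $D(t)=\max\{\lambda:tq+\lambda o\in Q\}$. This function is convex because the complement of $Q$ is convex. We have

$$-\ln(1-F_0)\le-\ln(1-u_0t)+D(t).$$

The right-hand side is convex in $t$. It is below $b$ at $t_0$ and equals $b+d$ at $1$, which proves the claim. ∎

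### 5.2 Arbitrary Admissible Objectives

**Theorem 2.** *For all $C$ and $\alpha$, all sufficiently large $n$ and every admissible $h$, there is a monotone submodular instance with small elements of equal variance such that the following holds. With probability $1-e^{-\Omega(n^{1/4})}$, GSEMO using $h$ and started from $\emptyset$ needs $e^{\Omega(n^{1/4})}$ iterations to obtain a $0.564$-approximation. With three objectives, it obtains a $(1-1/e-o(1))$-approximation on this instance in expected time $O(n^{7/4})$.*

*Proof.* Let $q=q(s)$ be minimal in the segment

$$q(s)=(0.684\,s,\ 0.73\,(1-s)),\qquad 0\le s\le1,$$

which lies in $R$. Choose $o$, $b$ and $t_0$ from the following table. Here $d_R$ is the distance from $q$ to the boundary of $R$ in direction $o$. It equals $1-q_x-\sqrt{q_y}$ for $e_1$ and $(1-q_x)^2-q_y$ for $e_2$.

| Range of $s$ | $o$ | $b$ | $t_0$ | $\nu(z(t_0))$ at the two ends, rounded down | $b+d_R$ at most |
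|---|---|---|---|---|---|
| $[0,\,0.4]$ | $e_1$ | $0.684$ | $0.5$ | $1.003,\ 1.004$ | $0.8297$ |
| $[0.4,\,0.75]$ | $e_1$ | $0.76$ | $0.5$ | $1.055,\ 1.009$ | $0.8246$ |
| $[0.75,\,0.9]$ | $e_2$ | $0.75$ | $0.7$ | $1.004,\ 1.014$ | $0.8248$ |
| $[0.9,\,1]$ | $e_2$ | $0.73$ | $0.7$ | $1.005,\ 1.007$ | $0.8299$ |

In each row, $\nu(z(t_0))$ is concave and $d_R$ is convex in $s$, so it suffices to evaluate both at the ends of the range. Condition (i) follows for $\eta\le0.001$.

In each row, $bo$ lies on or above the line through the segment. So does $z(t)\ge tq+(1-t)bo$. Hence $z(t)$ is at least some point of the segment, and minimality of $q$ gives (ii).

By (2), $d\le d_R+O(\eta)$. Since $1-e^{-0.8299}<0.564$, Lemma 3 proves the lower bound for small $\eta$.

With three objectives, we have $P_{\max}=O(\kappa^2)$ and $C/a_{\min}=O(\kappa)$. The last claim follows from Theorem 1. ∎

### 5.3 Particular Objectives

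**Theorem 3.** *For each constant $\epsilon>0$, the ratio $0.564$ in Theorem 2 can be replaced by*

*(a) $1-e^{-3/4}+\epsilon$ if $h$ has convex sublevel sets;*

*(b) $1/3+\epsilon$ if $h$ is the expected weight;*

*(c) $\epsilon$ if $h$ is the Chebyshev tail bound.*

*Proof.* We may assume that $\epsilon$ is small. We apply Lemma 3 with $\eta$ small in terms of $\epsilon$.

(a) Let $b=3/4+3\eta$. The segment from $be_1$ to $be_2$ contains $z^*=(1/2+3\eta,1/4)$, and $\nu(z^*)=1+3\eta$. Its intersection with $Q$ thus consists of two segments $S_1\ni be_1$ and $S_2\ni be_2$. Let $r_1$ and $r_2$ be their inner endpoints.

Suppose there were $z_1\in S_1$ and $z_2\in S_2$ with $H(z_1)<H(r_2)$ and $H(z_2)<H(r_1)$. Then one of $r_1,r_2$ would have larger $H$-value than both $z_1$ and $z_2$, contradicting the convexity of the sublevel sets. So for some $\{i,j\}=\{1,2\}$, we have $H\ge H(r_j)$ on $S_i$.

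Take $q=r_j$ and $o=e_i$, and define $t_0$ by $z^*=t_0q+(1-t_0)bo$. Then (i) holds and $d=0$. A feasible $z(t)$ with $t\le t_0$ is at least the point $tq+(1-t)bo$, which then lies in $S_i$. This gives (ii).

(b) Take $q=e_2$, $o=e_1$ and $b=\ln(3/2)+\epsilon$. At $t=1$, the function $\nu(z(t))=\lambda_b(t)+\sqrt t$ has value $1$ and derivative $3/2-e^b<0$. So (i) holds for some $t_0$. We have $H(q)=\eta^4$, while $H(z(t))\ge(1-\eta)\lambda_b(t_0)$ for $t\le t_0$. This gives (ii), and $d=O(\eta)$.

(c) Take $q=e_1$, $o=e_2$, $b=\epsilon/2$ and $t_0=1-b/2$. Then $\nu(z(t_0))\ge1-b/2+b/\sqrt2>1$. The quantity $\sqrt y/(1-x)$ is $O(\eta)$ at $Mq$. At every feasible $Mz(t)$ with $t\le t_0$, it is at least $\sqrt{(1-\eta)\lambda_b(t_0)}$. This gives (ii), and again $d=O(\eta)$. ∎

## 6 Lower Bound for Arbitrary Initial Populations

The greedy argument of Lemma 1 works for every population containing $\emptyset$. We now show that, among guarantees of this kind, no admissible objective improves on $h=x+y$ by as much as $0.008$.

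**Theorem 4.** *For all $C$ and $\alpha$, all sufficiently large $n$ and every admissible $h$, there are a monotone submodular instance with small elements of equal variance and an initial population of $O(1)$ feasible sets including $\emptyset$ such that the following holds. With probability $1-e^{-\Omega(n^{1/4})}$, GSEMO needs $e^{\Omega(n^{1/4})}$ iterations to obtain a $0.535$-approximation.*

The proof places one decoy at each of many closely spaced levels. We fix constants $\eta\gg\theta\gg\varepsilon\gg\gamma$, each sufficiently small in terms of the preceding ones, and write $A(L)=e^L-1$.

A *chain for direction $o$* consists of

- levels $1/4\le L_1<\dots<L_{J+1}\le0.8$ with steps $\varepsilon_j=L_{j+1}-L_j\in[\eta\varepsilon/5,\varepsilon]$;
- closed, convex, upward closed sets $U_1,\dots,U_{J+1}\subseteq\{(x,y)\in\mathbb R^2:x+y\ge1/4\}$;
- points $q_j$ that are minimal in $U_j\cap Q$, for $j\le J$.

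These must satisfy:

- (C1) $L_1o\in U_1$;
- (C2) $A(L_j)o\in U_j$ for $j\le J+1$;
- (C3) $U_{j+1}-\varepsilon_jo\subseteq U_j$ for $j\le J$;
- (C4) $q_j+(1+\theta)\varepsilon_jo\in U_{j+1}$ for $j\le J$;
- (C5) $U_{J+1}\cap Q=\emptyset$.

### 6.1 A Chain Prevents Progress

**Lemma 4.** *For every chain there are an instance and an initial population of $O(1)$ feasible sets including $\emptyset$ such that, with probability $1-e^{-\Omega(\kappa)}$, GSEMO does not exceed the ratio $1-e^{-L_{J+1}}+O(\eta)$ within $e^{\Omega(\kappa)}$ iterations.*

*Proof.* Put $u_j=1-e^{-L_j}+\eta$ for $j\le J+1$, and use the instance given by $o$ and $(q_j,u_j)_{j\le J}$. Start from $\emptyset,T_1,\dots,T_J$, where $T_j$ consists of $\lceil m_j\rceil-1$ decoys of class $j$. By minimality of $q_j$:

(R) An offspring is rejected if, for some $i\le J$, its value is at most $u_i-2\gamma$ and its position is at least $Mz'$ for a point $z'\in U_i$ with $z'\ge0$.

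Call a state *low* if $F\le u_1-3\gamma$. Call it *near $T_j$* if $t_j\ge1-\theta$ and $F\le u_{j+1}-3\gamma$. We show that all members remain low or near some $T_j$. This holds initially, and it implies that all offspring have value at most $u_{J+1}$.

**Offspring of a low parent.** Suppose the offspring is feasible, not low and not near $T_1$. Then $u_1-3\gamma<F\le u_1-2\gamma$ and $t_1<1-\theta$. By (R), it suffices to show that its point $z$ lies in $U_1$.

By (C1) and (C3), the convex set $U_1-L_1o$ contains $0$ and all points $q_i-L_io$. Let $b=\sum_it_i$ and $\ell=\sum_it_iL_i+\lambda$. It follows that $z\in U_1$ if $b\ge1$ or $\ell\ge L_1$.

Otherwise, $bL_1+(b-t_1)\varepsilon_1\le\ell<L_1$. This gives $\theta<1-t_1\le(1-b)(1+1/\varepsilon_1)$, so $1-b\ge\theta\varepsilon_1/2$. Using $G\le\sum_it_iu_i$ and the concavity of $1-e^{-L}$, we get

$$F\le1-e^{-\ell}+\eta b\le u_1-\eta\theta\varepsilon_1/2\le u_1-3\gamma,$$

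a contradiction.

**Offspring of a parent near $T_j$.** Suppose the offspring is feasible, not low and not near $T_j$. With $t=\min\{t_j,1\}$, it has $t\ge1-2\theta$ and $F\le u_{j+1}-2\gamma$. Define

$$\Psi(z)=L_{j+1}+\max\{s:z-so\in U_{j+1}\}\qquad(z\ge0).$$

This function is concave and satisfies $\Psi(z+so)=\Psi(z)+s$. By (C2)–(C4),

$$\Psi(0)\ge L_j-A(L_{j+1}),\qquad\Psi(q_j)\ge L_j-\theta\varepsilon_j,\qquad\Psi(q_i)\ge L_i\ \ (i>j). \tag{4}$$

By (C3), $\Psi(z')\ge L_i$ implies $z'\in U_i$ for every $i\le j+1$. We will construct $z'\ge0$ such that $Mz'$ is at most the position of the offspring. If $\Psi(z')\ge L_{j+1}$, we are done: for $j<J$ the offspring is rejected by (R), and for $j=J$ its feasibility contradicts (C5).

Put $m=\sum_{i\ne j}t_i$ and $\mu=m+\lambda$. If $\mu\ge\sqrt\theta$, then (3) allows us to take $z'=tq_j+c\mu o$. By (4), $\Psi(z')\ge L_j-O(\theta)+c\sqrt\theta\ge L_{j+1}$.

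So let $\mu<\sqrt\theta$. By (3), we can take

$$z'=\Big(t-\sum_{i>j}t_i\Big)q_j+\sum_{i>j}t_iq_i+(\lambda+cm)o.$$

With $S=\lambda+\sum_{i>j}t_i(L_i-L_j)$, concavity and (4) give

$$\Psi(z')\ge L_j+S+cm-(1-t)A(L_{j+1})-\theta\varepsilon_j. \tag{5}$$

To bound the value, we use $\max_iu_iB_i\le u_jB_j+\sum_{i\ne j}B_i(u_i-u_jB_j)_+$ and $1-e^{-\lambda}\le\lambda$. They yield

$$F\le tu_j+\sum_{i>j}t_i(u_i-u_j)+\lambda(1-u_j)+(1-t)\mu.$$

Put $\zeta=e^{L_j}(F-u_j)$. Since $u_i-u_j\le e^{-L_j}(L_i-L_j)$ and $1\le e^{L_j}\le3$,

$$\zeta\le S-(1-t)A(L_j)-\eta(\lambda+1-t)+6\theta\mu.$$

Combining this with (5) and $A(L_{j+1})-A(L_j)\le3\varepsilon$, we obtain

$$\Psi(z')\ge L_j+\zeta+\tfrac c2(\mu+1-t)-\theta\varepsilon_j. \tag{6}$$

Moreover, $tu_j\le F\le u_j+\mu$ gives $-6\theta\le\zeta\le3\mu$. The offspring can fail to be near $T_j$ in two ways.

*Case 1: $F>u_{j+1}-3\gamma$.* Then $\zeta\ge\varepsilon_j-\varepsilon_j^2$, so $\mu\ge\varepsilon_j/4$. Now (6) gives $\Psi(z')\ge L_{j+1}$.

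*Case 2: $1-t>\theta$.* Put $\ell=L_j+\zeta+c\theta/8$. By (6), $\Psi(z')\ge\ell+\varepsilon$. We may assume $\Psi(z')<L_{j+1}$, so $|\zeta|\le6\theta$. Therefore

$$1-e^{-\ell}+\eta\ge F+e^{-L_j}\big(c\theta/8-O(\theta^2)\big)\ge F+3\gamma.$$

As the offspring is not low, this implies $\ell>L_1$. Hence some level $L_i$ with $i\le j$ lies in $[\ell,\Psi(z')]$. Then $z'\in U_i$ and $F\le u_i-3\gamma$, so (R) applies. ∎

### 6.2 Constructing a Chain

We build chains for $e_1$ and $e_2$ at the same time, using the same sets. Whenever the minimal point does not allow one chain to continue, that chain is restarted or abandoned, and the other one is extended.

**Lemma 5.** *For every admissible $h$, there is a chain with $L_{J+1}\le0.765+3\sqrt\eta$.*

*Proof.* Let $\Lambda=0.765$ and $I=\{(x,y)\in\mathbb R^2:y\ge0,\ x+\sqrt y\ge1\}$. For $d=(d_1,d_2)\in[0,1/2]^2$, let $\Delta(d)$ be the segment from $d_1e_1$ to $d_2e_2$, and put

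$$U(d)=\{z:z+s\in I\text{ for some }s\in\Delta(d)\}.$$

This set is closed, convex and upward closed. It lies in $\{x+y\ge1/4\}$, because $x+y\ge3/4$ on $I$. Chain $i$ has direction $e_i$, is *active* while $d_i>0$, and assigns the level $\Lambda-d_i$ to $U(d)$.

Both chains start with $d=(1/2,1/2)$. In each step, let $q$ be minimal in $U(d)\cap Q$, and let $s\in\Delta(d)$ maximize $\nu(q+s)$. Then $q+s\in I$. We define the next vector $d'$ as follows.

- (a) If $s$ is an interior point of $\Delta(d)$, let $d'=(1-\varepsilon)d$ and extend both chains.
- (b) If $s=d_1e_1$, let $d_1'=(1-\varepsilon)d_1$ and extend chain 1. If $d_1'>0.145$, let $d_2'=\min\{(1-\varepsilon)d_2,\ \Lambda-(1-d_1')^2\}$ and restart chain 2 at $U(d')$. Otherwise let $d_2'=0$.
- (c) If $s=d_2e_2$, let $d_2'=(1-\varepsilon)d_2$ and extend chain 2. If $d_2'>0.145$, let $d_1'=d_2'$ and restart chain 1 at $U(d')$. Otherwise let $d_1'=0$.

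If only one chain is active, then $s$ is its endpoint of $\Delta(d)$, so it stays active. We stop when $\max\{d_1,d_2\}\le\eta$.

*An invariant.* Let $r(x)=(\Lambda-(1-x)^2)/x=2-x-0.235/x$. This function is concave, with $r(0.145)>0.234$ and $r\ge1$ on $[0.38,0.5]$. So $\min\{1,r\}$ is non-decreasing on $[0.145,0.5]$. By induction, while both chains are active, the ratio $\rho=d_2/d_1$ satisfies

$$0.234<\min\big\{1,\ r(\max\{d_1,0.145\})\big\}\le\rho\le1. \tag{7}$$

In particular, the steps $\varepsilon d_i$ lie in the required range, and $d'\le(1-\varepsilon)d$ in all three cases.

*Condition (C1).* At the start, $(0.265,0)+(1/4,1/4)$ and $(0,0.265)+(1/2,0)$ lie in $I$.

After a restart in (b), the level $L$ of chain 2 is at least $(1-d_1')^2$, so $Le_2+d_1'e_1\in I$.

At a restart in (c), optimality of the endpoint gives $\sqrt{q_y+d_2}\le\rho/2\le1/2$. Hence $d_2'\in[0.145,0.25]$. On this interval $\Lambda-d_2'+\sqrt{d_2'}\ge1$, so the level $L$ of chain 1 satisfies $Le_1+d_2'e_2\in I$.

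*Condition (C2).* Let $L=\Lambda-d_i$ and $g=A(L)-L\ge L^2/2$. If $d_i\le0.145$, then $g\ge e^{0.62}-1.62>0.235$. So $A(L)+d_i\ge1$, and (C2) holds. Otherwise both chains are active.

For chain 2, we have

$$A(L)\ge L+L^2/2\ge(L+0.235)^2=(1-d_2)^2\ge(1-d_1)^2,$$

where the second inequality holds for $L\in[0.265,0.765]$. So $A(L)e_2+d_1e_1\in I$.

For chain 1, use the point $(d_1-\rho/4,\rho^2/4)\in\Delta(d)$ if $\rho\le4d_1$. Otherwise use $(0,d_2)$, where $\sqrt{d_2}\ge2d_1$. In both cases, (C2) follows from

$$g+\min\{\rho/4,d_1\}\ge0.235.$$

We have $g\ge L^2/2\ge0.2821-0.62d_1$, so $g+d_1\ge0.235$. The bound on $g+\rho/4$ is clear if $\rho=1$. If $\rho<1$, then (7) gives $d_1\le0.38$ and $\rho\ge r(d_1)$. The function $0.2821-0.62x+r(x)/4$ is concave and exceeds $0.25$ at $x=0.145$ and $x=0.38$. This proves the bound.

*Condition (C3).* When chain $i$ is extended, $d'\le(1-\varepsilon)d$ implies that every point of $\Delta(d')+\varepsilon d_ie_i$ is at most some point of $\Delta(d)$. Hence $U(d')-\varepsilon d_ie_i\subseteq U(d)$.

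*Condition (C4).* In (b) and (c), we have $(q+\varepsilon d_ie_i)+d_i'e_i=q+s\in I$.

In (a), the set $\Delta(d')+\varepsilon d_ie_i$ is a subsegment of $\Delta(d)$ that contains a point $s'$ within distance $\varepsilon$ of $s$. The derivative of $\nu(q+\cdot)$ along $\Delta(d)$ vanishes at $s$, which gives $\sqrt{q_y+s_y}=\rho/2>0.1$. So the second derivative is bounded near $s$, and $\nu(q+s')\ge1-O(\varepsilon^2)$. Adding $\theta\varepsilon d_ie_i$ increases $\nu$ by $\Omega(\theta\eta\varepsilon)$, which outweighs this error.

*Condition (C5).* After stopping, take an active chain, with direction $o$. Extend it by $U_{j+1}=U_j+\varepsilon o$ and $L_{j+1}=L_j+\varepsilon$ until the set is disjoint from $Q$. These steps preserve (C2)–(C4), since $A(L+\varepsilon)\ge A(L)+\varepsilon$. Before them, the set lies in $I-(\eta,\eta)$. By (2), it is disjoint from $Q$ once it has been shifted by $2\sqrt\eta$. ∎

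*Proof of Theorem 4.* Apply Lemma 4 to the chain of Lemma 5. Since $1-e^{-0.765}<0.5347$, the claim follows for small $\eta$. The population has polynomial size throughout, as there are $O(\kappa^{J+1})$ feasible states. ∎

## 7 Conclusions

We have shown that, under a mean–variance chance constraint with small elements, merging mean and variance into one admissible objective costs GSEMO a constant factor in the worst case. When started from the empty set, the best bi-objective ratio lies between $1-e^{-3/4}$ and $0.564$. For guarantees that hold from every population containing the empty set, it lies between $1-e^{-3/4}$ and $0.535$. Keeping the two quantities as separate objectives restores the optimal ratio $1-1/e$.

We have determined the best ratio exactly only for objectives with convex sublevel sets. It remains open whether some other admissible objective beats $1-e^{-3/4}$. Our lower bounds also do not cover a uniformly random initial solution, or objectives that are adapted to the individual weights or to the course of the run.

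## References

Cohen, M. C., Keller, P. W., Mirrokni, V., and Zadimoghaddam, M. (2019). Overcommitment in cloud services: Bin packing with chance constraints. *Management Science* 65(7). arXiv:1705.09335.

Doerr, B., Doerr, C., Neumann, A., Neumann, F., and Sutton, A. M. (2020). Optimization of chance-constrained submodular functions. *AAAI*. arXiv:1911.11451.

Friedrich, T. and Neumann, F. (2015). Maximizing submodular functions under matroid constraints by evolutionary algorithms. *Evolutionary Computation* 23(4).

Ishii, H., Shiode, S., Nishida, T., and Namasuya, Y. (1981). Stochastic spanning tree problem. *Discrete Applied Mathematics* 3(4).

Nemhauser, G. L. and Wolsey, L. A. (1978). Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research* 3(3).

Neumann, A. and Neumann, F. (2020). Optimizing monotone chance-constrained submodular functions using evolutionary multi-objective algorithms. arXiv:2006.11444. Extended version of a paper at *PPSN* 2020; section numbers refer to the extended version.

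Neumann, F. and Witt, C. (2023). 3-objective Pareto optimization for problems with chance constraints. *GECCO*. arXiv:2304.08774.

Qian, C., Shi, J.-C., Yu, Y., and Tang, K. (2017). On subset selection with general cost constraints. *IJCAI*.

Xie, Y., Harper, O., Assimi, H., Neumann, A., and Neumann, F. (2019). Evolutionary algorithms for the chance-constrained knapsack problem. *GECCO*. arXiv:1902.04767.

Yan, X., Do, A. V., Shi, F., Qin, X., and Neumann, F. (2023). Optimizing chance-constrained submodular problems with variable uncertainties. *ECAI*. arXiv:2309.14359.

Yan, X., Neumann, A., and Neumann, F. (2024). Sliding window bi-objective evolutionary algorithms for optimizing chance-constrained monotone submodular functions. *PPSN*. arXiv:2407.09731.
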